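# CONTROLLABLE SYSTEMS WITHOUT ALMOST-PERIODIC MOTIONS AND THE LIMITS OF ALMOST-PERIODIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We ask whether anything is lost when the long-run control of a controllable almost-periodic (a.p.) system is restricted to a.p. processes. In dimension at least two, and with at least two rationally independent frequencies, an open and dense set of a.p. vector fields on the torus (in the uniform or a Hölder norm) is shown to have no a.p. solutions. These fields acquire none under sufficiently weak control, although in the divergence-free case arbitrarily weak control gives complete controllability. For a given closed manifold and non-cyclic frequency module, the convexified a.p. problem has the same value as the unrestricted problem, for all regularly controllable systems and all costs, if and only if the manifold is a circle or all the frequencies are commensurable. The values also agree for regularly controllable systems that can be held at rest by continuous feedback. Necessary conditions for the a.p. problem were obtained in [1–4]; for the periodic counterpart of our question see [5, 6].

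**1.** Let $X\subset R^m$ be a closed connected smooth manifold of dimension $n\geqslant1$, with the induced metric and volume. Let $U$ be a compact subset of a Euclidean space and $\mathrm{rpm}(U)$ the set of probability measures on $U$. We write $\langle\nu,g\rangle\doteq\int_U g(u)\,\nu(du)$. A *control* is a measurable function of time with values in $\mathrm{rpm}(U)$.

Throughout, $\Lambda$ is a countable additive subgroup of $R$, the *frequency module*. We assume that it is not cyclic, and hence is dense in $R$; periodic data are included by enlarging their module. The *rank* of $\Lambda$ is the dimension of its span over the rationals. Rank one corresponds to limit-periodic data.

Let $\Omega$ be the compact metrizable group of characters of $\Lambda$, written additively, and let $\omega[\lambda]$ be the value of $\omega\in\Omega$ at $\lambda\in\Lambda$. We identify $t\in R$ with the character $\lambda\mapsto e^{i\lambda t}$. Then $R$ is dense in $\Omega$, and the Bohr a.p. functions with frequencies in $\Lambda$ are the restrictions to $R$ of the continuous functions on $\Omega$. The same letter will denote such a function and its extension.

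Let $f(\omega,x,u)$ be a vector field on $X$, continuous on $\Omega\times X\times U$ together with $f'_x$, and let $f_0$ be a continuous real function on the same set. The system with *phase* $\omega$ is

$$\dot x=\langle\mu(t),f(\omega+t,x,u)\rangle \tag{1.1}$$

A control and a corresponding solution form a *process*. Its *cost* on an interval is the integral of $\langle\mu(t),f_0(\omega+t,x(t),u)\rangle$ over that interval. If the phase is not mentioned, it is zero.

*Definition 1.1* (see [1]). Let $\Delta\subset R$. A process defined on $R$ is *$\Delta$-admissible* if $x(\cdot)$ is Bohr a.p. and, for each $g\in C(U)$, the function $\langle\mu(\cdot),g\rangle$ is Stepanov a.p. with frequencies in the group generated by $\Delta$. The convexified a.p. problem consists of minimizing

$$\lim_{T\to\infty}\frac1T\int_0^T\langle\mu(t),f_0(t,x(t),u)\rangle\,dt \tag{1.2}$$

over these processes. Its infimum is denoted by $J(\Delta)$, with $J(\Delta)=+\infty$ if there are none.

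Let $J_*$ be the infimum of (1.2), with the limit replaced by the lower limit, over all processes. Then $J_*$ is finite and

$$J_*\leqslant J(R)\leqslant J(\Delta) \tag{1.3}$$

*Definition 1.2.* For a given phase and initial point, a control $\mu$ on $[0,T]$ is *regular* if it lies in a family of controls $\mu+\xi_1\nu_1+\dots+\xi_n\nu_n$, defined for small $\xi\in R^n$, for which the derivative of $x(T)$ with respect to $\xi$ at $\xi=0$ is non-singular. Here the $\nu_i(t)$ are signed measures. System (1.1) is *regularly controllable* if there is a $T_0$ such that, at every phase, every point of $X$ can be taken to every point of $X$ in time $T_0$ by a regular control.

Our negative results concern the navigation system

$$\dot x=F(t,x)+P(x)u,\qquad u\in R^m,\quad |u|\leqslant\epsilon \tag{1.4}$$

Here $F$ is a vector field on $X$, continuous on $\Omega\times X$ together with $F'_x$, and $P(x)$ is the orthogonal projection onto the tangent space. With ordinary or measure-valued controls, the motions of (1.4) are exactly the Lipschitz curves for which $|\dot x-F(t,x)|\leqslant\epsilon$ almost everywhere. We call them *$\epsilon$-solutions* of $F$.

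**2.** For periodic data, controllability allows a long, nearly optimal arc to be closed up at bounded cost, so periodic processes approach $J_*$ (compare [5, 6]). This is a basic justification of periodic optimization. The maximum principle of [1] and its developments [2, 3] start from a process that is optimal among a.p. processes. We will examine whether such processes exist at all, and whether the inequalities (1.3) can be strict.

Let $T^n\doteq R^n/2\pi Z^n$ be the flat torus. For $0\leqslant\gamma<1$ put $\|F\|_\gamma\doteq\max_\omega\|F(\omega,\cdot)\|_{C^\gamma}$, where $\gamma=0$ gives the uniform norm.

*Theorem 2.1.* Suppose that $n\geqslant2$, $\operatorname{rank}\Lambda\geqslant2$ and $0\leqslant\gamma<1$. Let $\mathcal F$ be either the space of all fields $F$ on $T^n$ of the kind in (1.4), or its subspace of divergence-free fields, with the norm $\|\cdot\|_\gamma$. Then the fields which, for some $\epsilon>0$, have no Bohr a.p. $\epsilon$-solution with any frequencies form an open and dense subset of $\mathcal F$.

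For each divergence-free field in this subset and all sufficiently small $\epsilon>0$, system (1.4) is regularly controllable, but $J(R)=+\infty$ for every $f_0$.

*Corollary 2.1.* Suppose that $V\subset R^n$ is open, $n\geqslant2$ and $\operatorname{rank}\Lambda\geqslant2$. Give $C(\Omega\times V,R^n)$ the topology of uniform convergence on compact sets. For a residual set of $F$ in this space, the equation $\dot x=F(t,x)$ has no Bohr a.p. solution whose range has its closure in $V$.

A loss can also occur, on any manifold of dimension at least two, when the a.p. problem has a solution that satisfies the dichotomy hypothesis of [1].

*Theorem 2.2.* Suppose that $\dim X\geqslant2$ and $\operatorname{rank}\Lambda\geqslant2$. There are a divergence-free field $F$ and a function $f_0(t,x)$, both smooth and quasi-periodic with two basic frequencies in $\Lambda$, such that for all sufficiently small $\epsilon>0$:

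1. system (1.4) is regularly controllable;
2. for every $\Delta$, the a.p. problem is solved by $u\equiv0$ and an equilibrium whose variational system is exponentially dichotomous;
3. $J_*<J(\Delta)=0$ for every $\Delta$.

In the opposite direction we have the following result.

*Theorem 2.3.* Suppose that system (1.1) is regularly controllable and that one of the following conditions holds:

(a) $\operatorname{rank}\Lambda=1$;

(b) $\dim X=1$;

(c) the system can be held at rest, i.e. there is a weakly continuous map $\nu:\Omega\times X\to\mathrm{rpm}(U)$ with $\langle\nu(\omega,x),f(\omega,x,u)\rangle\equiv0$.

Then $J(\Lambda)=J_*$ for every $f_0$. In particular, frequencies outside $\Lambda$ give no advantage.

Theorems 2.2 and 2.3 together give a classification.

*Corollary 2.2.* For given $X$ and $\Lambda$, the equality $J(\Lambda)=J_*$ holds for all regularly controllable systems and all $f_0$ if and only if $\dim X=1$ or $\operatorname{rank}\Lambda=1$. The same is true of the equality $J(R)=J_*$.

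Condition (c) covers driftless systems with $0\in U$, as well as (1.4) with $\epsilon\geqslant\max|F|$. Thus the divergence-free fields of Theorem 2.1 admit no a.p. motion under weak control, whereas under strong control a.p. motions lose nothing.

Particular a.p. equations with bounded solutions but no a.p. solution have long been known [7–9]; see [10] for recent work on the linear case. Corollary 2.1 shows that this behaviour is typical, for example among fields pointing strictly into a given ball. To the author's knowledge, non-existence on an open and dense set has not been established before. For the genericity of mode-locking on the circle see [11].

Some of our tools have known sources. The perturbation in Sec. 4 is a version of the alternating sine flow [12]. The plan of deriving an a priori regularity bound and then contradicting it comes from proofs of the non-existence of invariant circles [13]. Section 5 combines Ważewski's exit argument with the phase-dependent lobes of quasi-periodically forced flows studied in [14]. The volume argument in Lemma 3.2 is known from the navigation problem (see [15]).

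**3.** We need three auxiliary assertions. Call $N>0$ a *return time* if $2\pi/N\in\Lambda$. There are arbitrarily large and arbitrarily small return times. For each of them put

$$\Sigma_N\doteq\{\omega\in\Omega:\ \omega[2\pi/N]=1\}$$

Every point of $\Omega$ has a unique representation $\sigma+t$ with $\sigma\in\Sigma_N$ and $0\leqslant t<N$. Topologically, $\Omega$ is obtained from $\Sigma_N\times[0,N]$ by identifying $(\sigma,N)$ with $(\sigma+N,0)$.

A frequency $\lambda\in\Lambda$ satisfies $e^{i\lambda N}=1$ only if it is a multiple of $2\pi/N$. By duality, the points $kN$, $k\in Z$, are therefore dense in the group $\Sigma_N$. Hence the averages of a function along $\sigma,\sigma+N,\sigma+2N,\dots$ converge, uniformly in $\sigma$, to its integral with respect to the Haar probability measure $d\sigma$. This holds for continuous functions and for indicators of sets with null boundary.

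If $\operatorname{rank}\Lambda=1$, the group $\Lambda/(2\pi/N)Z$ dual to $\Sigma_N$ is a torsion group, so $\Sigma_N$ is totally disconnected.

We say that controls $\mu_l$ converge *strongly* to $\mu$ on a bounded interval if $\langle\mu_l,g\rangle\to\langle\mu,g\rangle$ in $L_1$ for every $g\in C(U)$. If the phases and initial points also converge, then the motions converge uniformly and the costs converge (see [16]).

*Lemma 3.1.* Let $N$ be a return time and $x_0\in X$. Suppose that for each phase $\sigma\in\Sigma_N$ a control $\mu_\sigma$ on $[0,N]$ takes $x_0$ to $x_0$ with cost $I(\sigma)$, and that $\sigma\mapsto\mu_\sigma$ is strongly continuous. Then

$$J(\Lambda)\leqslant\frac1N\int_{\Sigma_N}I(\sigma)\,d\sigma$$

*Proof.* Let $x_\sigma$ be the corresponding motions. Put $x(\sigma+t)\doteq x_\sigma(t)$ and $\mu(\sigma+t)\doteq\mu_\sigma(t)$ for $0\leqslant t<N$. The function $x$ is continuous on $\Omega$. For each $g\in C(U)$, so is the map $\omega\mapsto\langle\mu(\omega+\cdot),g\rangle\in L_1[0,1]$. The restrictions of $x$ and $\mu$ to $R$ therefore form a $\Lambda$-admissible process. Its mean cost is the average of $I(kN)/N$ over $k$, which is the stated integral. ∎

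*Lemma 3.2.* If $F$ is divergence-free, system (1.4) is regularly controllable for every $\epsilon>0$.

*Proof.* We use only controls with $|u|\leqslant\epsilon/(2m)$. There is a $\delta>0$, independent of the phase and the initial point, such that in unit time these controls reach every point within distance $\delta$ of the end of the uncontrolled motion. Let $v>0$ be the least volume of a ball of radius $\delta/2$.

If the $\delta$-neighbourhood of a non-empty compact set $A$ is not all of $X$, connectedness gives a point at distance $\delta/2$ from $A$. The neighbourhood then has volume at least $\operatorname{vol}A+v$. The uncontrolled flow preserves volume. Hence in each unit of time the reachable set either becomes $X$ or gains volume at least $v$. It equals $X$ at any integer time $T_0>1+\operatorname{vol}X/v$.

Let $\varsigma$ be the uniform probability measure on the sphere $|u'|=\epsilon$. For $|u|\leqslant\epsilon/m$, the formula $(1+m\epsilon^{-2}u\cdot u')\,\varsigma(du')$ defines a probability measure with mean $u$ that depends affinely on $u$. Represent the steering control in this way. All sufficiently small bounded variations of $u(\cdot)$ are then allowed. Since $P(x)$ maps onto the tangent space, they produce all first variations of the end point, so the control is regular. ∎

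For the next lemma and in Secs 4 and 5, $\operatorname{rank}\Lambda\geqslant2$. Fix rationally independent $\lambda_0,\alpha\in\Lambda$ with $\lambda_0>0$, and an additive map $b:\Lambda\to R$ with $b(\lambda_0)=0$ and $b(\alpha)=1$. The formula

$$\vartheta_s[\lambda]\doteq e^{isb(\lambda)},\qquad s\in R$$

defines a continuous one-parameter subgroup of $\Omega$. It shifts the phase of the frequency $\alpha$ and leaves that of $\lambda_0$ fixed.

*Lemma 3.3.* Every Bohr a.p. $\epsilon$-solution $x(t)$ of $F$ extends to a uniformly continuous map $x(t,s)$ of $R^2$ into $X$, with $x(t,0)=x(t)$, such that $x(\cdot,s)$ is a Bohr a.p. $\epsilon$-solution of $F(\vartheta_s+t,x)$ for every $s$.

*Proof.* Let $\Lambda'$ be generated by $\Lambda$ and the frequencies of $x$, and let $\Omega'$ be its character group. Extend $b$ to a rational-linear map on the rational span of $\Lambda'$. This defines a subgroup $\vartheta'_s$ of $\Omega'$ that projects onto $\vartheta_s$. Put $x(t,s)\doteq x(\vartheta'_s+t)$. Uniform continuity and almost periodicity follow from the continuity of $x$ on $\Omega'$.

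For fixed $s$, choose real numbers $t_l\to\vartheta'_s$ in $\Omega'$. Then $x(t+t_l)\to x(t,s)$ and $F(t+t_l,\cdot)\to F(\vartheta_s+t,\cdot)$ uniformly. The property of being an $\epsilon$-solution is equivalent to the inequalities

$$\Big|x(t'')-x(t')-\int_{t'}^{t''}F(t,x(t))\,dt\Big|\leqslant\epsilon\,(t''-t'),\qquad t'<t''$$

in $R^m$, and these pass to the limit. ∎

**4.** We now prove Theorem 2.1. Its last assertion follows from the first and Lemma 3.2. Openness is immediate: if $|F_1-F|\leqslant\epsilon/2$, every $\epsilon/2$-solution of $F_1$ is an $\epsilon$-solution of $F$.

To prove density we may assume that $F$ is smooth in $x$ and is a trigonometric polynomial in $t$. Indeed, convolution in $x$ and Bochner–Fejér summation approximate $F$ together with $F'_x$ and preserve zero divergence. We lift everything to $R^n$, use the maximum norm there, and number the coordinates and the basis vectors $e_i$ modulo $n$. For some $L$,

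$$|F(\vartheta_s+t,x)-F(\vartheta_{s'}+t,x')|\leqslant L(|x-x'|+|s-s'|) \tag{4.1}$$

Put $N\doteq2\pi/(l\lambda_0)$ and $h\doteq N/n$, where the integer $l$ is so large that

$$e^{Lh}-1\leqslant\frac1{16n} \tag{4.2}$$

Then $N$ is a return time and $\vartheta_s\in\Sigma_N$ for all $s$. Let $\Phi^t_\omega$ be the time-$t$ map of $\dot x=F(\omega+t,x)$. Choose a smooth function $\beta\geqslant0$ with support in $(0,h)$ and integral one. Put $K\doteq111$ and let $j$ be a positive integer.

For $\omega=\sigma+ih$, where $\sigma\in\Sigma_N$ and $i=0,\dots,n-1$, define

$$Y_\omega(x)\doteq\frac Kj\big(\sin jx_i+2\operatorname{Re}\omega[j\alpha]\big)e_{i+1}$$

$$G(\omega+t,\cdot)\doteq F(\omega+t,\cdot)+\beta(t)\,(\Phi_\omega^t)_*Y_\omega,\qquad0\leqslant t\leqslant h \tag{4.3}$$

where the asterisk denotes the push-forward of a vector field. The added term vanishes near $t=0$ and $t=h$, so $G$ and $G'_x$ are continuous on $\Omega\times T^n$. Since $n\geqslant2$, the field $Y_\omega$ is divergence-free. Thus $G$ is divergence-free whenever $F$ is.

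As $j\to\infty$, the difference $G-F$ is $O(1/j)$ and its $x$-derivative is bounded. Therefore $\|G-F\|_\gamma=O(j^{\gamma-1})\to0$. It remains to show that, for fixed $j$ and sufficiently small $\epsilon$, the field $G$ has no a.p. $\epsilon$-solution.

The substitution $x=\Phi^t_\omega(z)$ turns the equation with right-hand side (4.3) into $\dot z=\beta(t)Y_\omega(z)$, along which $z_i$ is constant. The time-$h$ map of $G$ at the phase $\omega$ is therefore

$$x\mapsto\Phi^h_\omega\big(x+Y_\omega(x)\big) \tag{4.4}$$

Suppose that $G$ has an a.p. $\epsilon$-solution. Lift the family $x(t,s)$ of Lemma 3.3 to $R^n$, where it is still uniformly continuous, and put

$$\xi^k(s)\doteq j\,x(kh,s/j),\qquad k\in Z$$

By Gronwall's inequality, $x((k+1)h,s/j)$ differs by $O(\epsilon)$ from the image of $x(kh,s/j)$ under (4.4) with $\omega=\vartheta_{s/j}+kh$. This estimate is uniform in $k$ and $s$. Applying $(\Phi^h_\omega)^{-1}$ and multiplying by $j$, we obtain

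$$\xi^{k+1}(s)-\xi^k(s)+r^k(s)=K\big(\sin\xi^k_k(s)+2\cos(s+j\alpha kh)\big)e_{k+1} \tag{4.5}$$

where the lower indices are taken modulo $n$, and

$$r^k(s)=j\Psi_\omega\big(\xi^{k+1}(s)/j\big)+O(\epsilon),\qquad\Psi_\omega\doteq(\Phi^h_\omega)^{-1}-\mathrm{id}$$

By (4.1), (4.2) and Gronwall's inequality, $\Psi_{\vartheta_s+kh}(x)$ is Lipschitz in each of $x$ and $s$ with constant $1/(16n)$. Let $\operatorname{osc}_I$ denote the diameter of the range of a function on the interval $I$. Then

$$\operatorname{osc}_I r^k\leqslant\frac{\operatorname{osc}_I\xi^{k+1}+|I|}{16n}+C\epsilon$$

where $C$ does not depend on the solution, $k$, $I$ or $\epsilon$. Take $\epsilon$ with $C\epsilon\leqslant1/(4n)$. We then have

$$\operatorname{osc}_Ir^k\leqslant\frac1n\qquad\text{if }\ |I|\leqslant\frac14\ \text{ and }\ \operatorname{osc}_I\xi^{k+1}\leqslant8 \tag{4.6}$$

Introduce the common modulus of continuity

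$$w(d)\doteq\sup\{\operatorname{osc}_I\xi^k:\ k\in Z,\ |I|\leqslant d\}$$

It is non-decreasing and subadditive. By the uniform continuity of $x(t,s)$, it tends to zero as $d\downarrow0$. Hence it is finite and continuous.

*Lemma 4.1.* The inequality $w(1/4)<8$ holds.

*Proof.* Otherwise $w(d)=8$ for some $d\leqslant1/4$. Choose $k$, a coordinate $i$ and a closed interval $I$ with $|I|\leqslant d$ and $\operatorname{osc}_I\xi^k_i>7.5$. Let $k'\leqslant k$ be the greatest integer congruent to $i$ modulo $n$.

None of the numbers $k',\dots,k-1$ is congruent to $i-1$. At these steps, of which there are at most $n-1$, the $i$th component of the right-hand side of (4.5) is zero. By (4.6),

$$\operatorname{osc}_I\xi^{k'}_i>7.5-1>2\pi$$

Thus $\sin\xi_i^{k'}$ takes both the values $1$ and $-1$ on $I$. The term $2\cos(s+j\alpha k'h)$ varies by at most $1/2$ on $I$. At step $k'$, the right-hand side of (4.5) therefore has oscillation at least $3K/2$ on $I$. The left-hand side has oscillation at most $8+8+1=17$, which is a contradiction. ∎

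By Lemma 4.1 and (4.6), the left-hand side of (4.5) has oscillation at most $17$ on every interval of length $1/4$. Thirteen such intervals cover $[0,\pi]$, so its oscillation there is at most $221$. For $k=0$, however, the coefficient of $e_1$ on the right-hand side is at least $K$ at $s=0$ and at most $-K$ at $s=\pi$. Since $2K=222$, this is impossible. Theorem 2.1 follows. ∎

*Proof of Corollary 2.1.* For a compact set $Q\subset V$, consider the fields which, for some $\epsilon>0$, have no a.p. $\epsilon$-solution with range in $Q$. They form an open set.

This set is also dense. On any compact subset of $V$, a continuous field can be approximated by one that is smooth in $x$ and periodic in each coordinate with a common large period. After a change of scale, Theorem 2.1 applies to the periodic field, and any a.p. $\epsilon$-solution in $R^n$ projects to one on the torus. It remains to intersect these open dense sets over a countable exhaustion of $V$ by compact sets. ∎

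*Remark 4.1.* The restriction $\gamma<1$ cannot be removed. A hyperbolic equilibrium, such as the one in Theorem 2.2, persists as an a.p. solution under a.p. perturbations that are small together with their $x$-derivatives (see [17]). The restrictions on $n$ and on the rank cannot be removed in the divergence-free case either, by Lemma 3.2 and Theorem 2.3. We do not know whether Theorem 2.1 holds on every closed manifold of dimension at least two.

**5.** We turn to Theorem 2.2. The construction produces a region of the extended state space that can be reached but that no a.p. motion enters.

Change the scale of time so that $\lambda_0=2\pi$. We first work in $R^n$, with coordinates $x=(p,y)$ and $y=(q,z)\in R\times R^{n-2}$. Consider the divergence-free system

$$\dot p=nqp+H(t,y),\qquad\dot q=1-q^2,\qquad\dot z=-qz \tag{5.1}$$

Let $\phi_t$ be the flow of the last two equations in the slab $|q|<1$, and put

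$$E_t(y)\doteq\exp\Big(n\int_0^tq(\phi_{t'}y)\,dt'\Big),\qquad B_\pm\doteq\{y:\ |q\mp1|<\tfrac12,\ |z|<1\}$$

Since $\phi_t(0)=(\tanh t,0)$, we can choose $0<\rho<1/6$ so small that, for $|y|\leqslant3\rho$,

$$|q(\phi_ty)|<\tfrac12\quad(0\leqslant t\leqslant\tfrac14),\qquad\phi_{\pm1}y\in B_\pm$$

Let $\psi(s,y)$ be smooth, $2\pi$-periodic in $s$ and zero for $|y|\geqslant3\rho$, with

$$\psi(s,y)=s^2+|y|^2-\rho^2\qquad\text{for }\ s^2+|y|^2\leqslant4\rho^2$$

Let $\beta$ now be a smooth non-negative function with support in $(0,1/4)$ and integral one. For $\sigma\in\Sigma_1$ with $\sigma[\alpha]=e^{is}$, and for $0\leqslant t\leqslant1$, put

$$H(\sigma+t,\phi_ty)\doteq\beta(t)E_t(y)\psi(s,y)$$

and put $H\doteq0$ outside the slab. The function $H$ is smooth, is quasi-periodic with basic frequencies $2\pi$ and $\alpha$, and vanishes for $|q|\geqslant1/2$. The solution with phase $\sigma$ starting from $(p,y)$, $|y|\leqslant3\rho$, satisfies

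$$p(1)=E_1(y)\big(p+\psi(s,y)\big),\qquad p(-1)=E_{-1}(y)\,p \tag{5.2}$$

The second equality holds because $\psi(\cdot,\phi_{-1}y)=0$.

Put $a\doteq\rho^2/4$ and

$$D\doteq\{(s,p,y):\ s^2+|y|^2\leqslant4\rho^2,\ \ p\geqslant-a,\ \ p+\psi\leqslant a\}$$

$$D_0\doteq\{(s,p,y)\in D:\ p>a,\ \ p+\psi<-a\}$$

On $D$ we have $\psi\leqslant2a$, and so $s^2+|y|^2\leqslant3\rho^2/2$. Thus $D$ is compact, and at each of its boundary points either $p=-a$ or $p+\psi=a$. The set $D_0$ is open and contains $(0,x^*)$, where $x^*\doteq(2a,0)$. For small $\rho$, the solutions starting from $D$ satisfy $|p|,|q|,|z|<1$ for $|t|\leqslant1$.

We transfer the system to $X$ as follows. By the Poincaré lemma, the flux form of (5.1) is the differential of an $(n-2)$-form that depends smoothly on the two phases. Multiply this form by a cut-off function equal to one near $\{|p|,|q|,|z|\leqslant2\}$. This gives a compactly supported divergence-free field. After a homothety, place it in a chart of $X$ in which the volume form has a constant coefficient, and extend it by zero.

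Call the result $F$. Assertion 1 of the theorem follows from Lemma 3.2. In the coordinates $(p,q,z)$, an $\epsilon$-solution satisfies (5.1) with an error of at most $C\epsilon$ as long as $|p|,|q|,|z|\leqslant2$.

*Lemma 5.1.* For sufficiently small $\epsilon$, no a.p. $\epsilon$-solution of $F$ satisfies $(s_0,x(k))\in D_0$ with $k\in Z$ and $s_0\equiv\alpha k\pmod{2\pi}$.

*Proof.* Suppose the contrary, and take the family $x(t,s)$ of Lemma 3.3. Since $D$ is bounded, the curve $s\mapsto(s_0+s,x(k,s))$ first meets the boundary of $D$ at some $s_1>0$.

Assume first that $p+\psi=a$ at that point. For all $s\in[0,s_1]$, at time $k+1$ we have $y\in B_+$ and $|p|<1$. By (5.2), for some $c>0$ independent of small $\epsilon$,

$$p(k+1,0)<-c,\qquad p(k+1,s_1)>c \tag{5.3}$$

The field $(1-q^2,-qz)$ points strictly into $B_+$ on its boundary, and on $B_+$ we have $H=0$ and $nq\geqslant1$. Hence, from time $k+1$ until $|p|$ reaches $2$, the point $y$ stays in $B_+$, and $|p|$ increases whenever $|p|>C\epsilon$.

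Each motion $x(\cdot,s)$ is a.p. At arbitrarily large times it therefore returns arbitrarily close to $x(k,s)$, where $|q|<1/2$. So $|p|$ must reach $2$. Let $\kappa(s)=\pm1$ be the sign of $p$ when this first happens.

Shortly before that time we have $1<\kappa(s)p<2$, and $|p|<2$ has held since time $k+1$. These strict inequalities persist for nearby values of $s$ and determine the same sign. Thus $\kappa$ is locally constant on $[0,s_1]$. But (5.3) gives $\kappa(0)=-1$ and $\kappa(s_1)=1$ when $C\epsilon<c$, which is a contradiction.

Now assume that $p=-a$ at the boundary point. The second equality in (5.2) gives $p(k-1,0)>c$ and $p(k-1,s_1)<-c$. In reversed time the set $B_-$ has the properties just used for $B_+$, and the same argument applies. ∎

Put $f_0(t,x)\doteq-g(2\pi t,\alpha t,x)$, where $g\geqslant0$ is a smooth function on $T^2\times X$, positive at $(0,0,x^*)$ and supported near that point. Velocities are uniformly bounded for $\epsilon\leqslant1$. If the support is small enough, $f_0(t,x(t))\ne0$ therefore implies the situation excluded by Lemma 5.1, with $k$ the integer nearest to $t$. Consequently every a.p. motion has cost zero.

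The point $(p,q,z)=(0,1,0)$ is an equilibrium for $u\equiv0$, and this process is $\Delta$-admissible for every $\Delta$. Its variational system has the constant matrix $\operatorname{diag}(n,-2,-1,\dots,-1)$. This proves assertion 2 and the equality $J(\Delta)=0$.

The positive integers $k$ for which $\alpha k$ lies in a given neighbourhood of zero modulo $2\pi$ have positive density. Select from them a sequence of positive lower density with gaps greater than $T_0$. By controllability, some motion passes through $x^*$ at all these times. Each passage contributes a negative cost bounded away from zero, while $f_0\leqslant0$ everywhere. Hence $J_*<0$, and Theorem 2.2 follows. ∎

**6.** It remains to prove Theorem 2.3. Fix $x_0\in X$ and $0<\eta<1$. We begin with nearly optimal processes that tolerate small, time-dependent errors in the phase.

*Lemma 6.1.* Suppose that (1.1) is regularly controllable. There are a return time $T$, a neighbourhood $W$ of zero in $\Omega$ and a number $k_0$ with the following property. For each $\sigma\in\Sigma_T$ and each measurable $\zeta:[0,\infty)\to W$, replace the argument $\omega+t$ of $f$ and $f_0$ by $\sigma+\zeta(t)+t$. The resulting system has a process $\Gamma[\sigma,\zeta]$ such that

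1. its motion passes through $x_0$ at all times $kT$, $k=0,1,\dots$;
2. its cost on $[0,kT]$ is at most $(J_*+4\eta)kT$ for $k\geqslant k_0$;
3. for fixed $\sigma$, convergence of $\zeta$ almost everywhere implies strong convergence of the controls on bounded intervals.

*Proof.* Choose a return time $T>2T_0$ with $4T_0\max|f_0|+1\leqslant\eta T$. Let $S(\sigma)$ be the infimum of the cost on $[0,T]$ over all processes with phase $\sigma$ and free end points. This function is continuous. Every process with phase zero has cost at least $\sum_{l<k}S(lT)$ on $[0,kT]$, so $\int S\,d\sigma\leqslant TJ_*$. By uniform convergence of averages, there is a $k_0$ such that

$$\sum_{l=0}^{k-1}S(\sigma+lT)\leqslant(J_*+\eta)kT,\qquad\sigma\in\Sigma_T,\quad k\geqslant k_0 \tag{6.1}$$

For a given $\sigma$, take a process of cost less than $S(\sigma)+1$. Replace its first and last parts of length $T_0$ by regular transfers from and to $x_0$. We obtain a loop at $x_0$ with a regular control and with cost at most $S(\sigma)+\eta T$.

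Let $O_\sigma$ be a neighbourhood of $\sigma$ in $\Omega$, and replace the phase $\sigma$ by a measurable function $\theta:[0,T]\to O_\sigma$. Let $\mathcal E(\xi,\theta)$ be the end point produced by the family of Definition 1.2, in a chart centred at $x_0$. Both $\mathcal E$ and $\mathcal E'_\xi$ are continuous under convergence of $\xi$ and almost everywhere convergence of $\theta$. As $O_\sigma$ shrinks, they tend uniformly to their values at $\theta\equiv\sigma$.

For small $O_\sigma$, the map

$$\xi\mapsto\xi-\mathcal E'_\xi(0,\sigma)^{-1}\mathcal E(\xi,\theta)$$

is therefore a contraction of a small ball into itself, uniformly in $\theta$. Its fixed point depends continuously on $\theta$ and defines a loop $\mathcal L_\sigma[\theta]$ at $x_0$. Shrink $O_\sigma$ further so that all these loops are homotopic to the original one and have cost at most $S(\sigma')+3\eta T$ for every $\sigma'\in O_\sigma\cap\Sigma_T$.

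Fix an invariant metric on $\Omega$. Cover $\Sigma_T$ by finitely many balls with centres $\sigma_i$ whose doubles lie in $O_{\sigma_i}$. Choose the radii so that the bounding spheres have measure zero in $\Sigma_T$ and contain no point $kT$, $k\in Z$; this excludes only countably many radii. Taking successive differences gives a finite partition of $\Sigma_T$ into sets $A_i$, whose boundaries are null and miss the points $kT$. For some neighbourhood $W$ of zero, $A_i+W\subset O_{\sigma_i}$ for all $i$. If $\operatorname{rank}\Lambda=1$, we use open-and-closed neighbourhoods inside the balls, so that the $A_i$ are open and closed.

On $[kT,(k+1)T]$, define $\Gamma[\sigma,\zeta]$ as the loop $\mathcal L_{\sigma_i}[\sigma+kT+\zeta(kT+\cdot)]$, where $\sigma+kT\in A_i$. Properties 1 and 3 hold by construction, and property 2 follows from (6.1). ∎

By (1.3), it suffices in each case to prove that $J(\Lambda)\leqslant J_*+C\eta$ with $C$ independent of $\eta$.

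*Case* (a). The sets $A_i$ are open and closed. Hence the loop $\mathcal L_{\sigma_i}[\sigma]$, $\sigma\in A_i$, depends continuously on $\sigma\in\Sigma_T$. Lemma 3.1 gives $J(\Lambda)\leqslant J_*+3\eta$.

*Case* (b). We identify $X$ with $R/2\pi Z$, take $x_0=0$ and lift all motions to $R$.

We will use the rotation number of a scalar equation $\dot x=g(\omega+t,x)$, where $g$ is continuous, and is Lipschitz and $2\pi$-periodic in $x$ (compare [18]). Since solutions are ordered, the displacement over a given time interval depends on the initial point by less than $2\pi$. Let $d_N(\sigma)$ be the displacement from zero over a return time $N$. Dividing time into blocks of length $N$ shows that $(x(t)-x(0))/t$ lies within $2\pi/N+o(1)$ of $N^{-1}\int d_N\,d\sigma$ as $t\to\infty$. Since $N$ is arbitrarily large, this ratio has a limit, uniformly in the phase and the initial point. The same estimate shows that the limit is continuous under uniform convergence of $g$.

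Fix $\nu_0\in\mathrm{rpm}(U)$ with full support. For real $v$, define the feedback

$$\nu^v(\omega,x)(du)\doteq\frac{e^{vf(\omega,x,u)}\,\nu_0(du)}{\langle\nu_0,e^{vf(\omega,x,\cdot)}\rangle},\qquad f^v\doteq\langle\nu^v,f\rangle$$

The derivative $\partial f^v/\partial v$ is the variance of $f$ with respect to $\nu^v$, so it is positive unless $f(\omega,x,\cdot)$ is constant. By Dini's theorem, $f^v$ tends uniformly to $\max_uf$ as $v\to+\infty$ and to $\min_uf$ as $v\to-\infty$. The rotation number $\varrho(v)$ of $f^v$ is therefore continuous on $[-\infty,+\infty]$.

In time $T_0$ the reachable set covers the circle. Hence the fastest motion gains at least $2\pi k$ on the slowest in time $kT_0$, and $\varrho(+\infty)>\varrho(-\infty)$. Fix a finite $B>0$ with $\varrho(B)>\varrho(-B)$ and put

$$\delta\doteq\eta\,\big(\varrho(B)-\varrho(-B)\big)/10$$

Starting at any phase, we can take $x_0$ to $x_0$ in a time between $T_0$ and $T_0+T$, arriving at a phase $\sigma\in\Sigma_T$, and then follow $\Gamma[\sigma,0]$. The degree of each loop depends only on the set $A_i$ used, and these sets have null boundaries. The resulting motions therefore satisfy $x(t)/t\to\varrho_0$, uniformly in the starting phase, for some constant $\varrho_0$. By comparison, $\varrho(-\infty)\leqslant\varrho_0\leqslant\varrho(+\infty)$. Choose a finite $v_0$ with $|\varrho(v_0)-\varrho_0|<\delta$.

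Let $N$ be a large return time and put $N_1\doteq(1-\eta)N$. For each phase in $\Sigma_N$, the control just described has cost less than $(J_*+5\eta)N_1$ on $[0,N_1]$, and its motion satisfies

$$|x(t)-\varrho_0t|<\delta N,\qquad0\leqslant t\leqslant N_1$$

Both inequalities persist when the same control is used at nearby phases.

Choose finitely many continuous functions $\chi_l:\Sigma_N\to[0,1]$ with disjoint supports, each support lying in such a neighbourhood with its control $\mu_l$. By regularity of the Haar measure, we can arrange that $\sum\chi_l=1$ on a set of measure greater than $1-\eta$.

At the phase $\sigma\in\Sigma_N$, start from zero and proceed in three stages:

1. Use $\mu_l$ up to time $\chi_l(\sigma)N_1$ if $\chi_l(\sigma)>0$. If all the $\chi_l(\sigma)$ vanish, omit this stage.
2. Use the feedback $\nu^{v_0}$ up to time $N_1$.
3. Use $\nu^v$ on $[N_1,N]$, with $v\in[-B,B]$ to be chosen.

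For large $N$ we have $|x(N_1)-\varrho_0N_1|\leqslant3\delta N$. For $v=\pm B$, the end point $x(N)$ then lies within $4\delta N$ of $\varrho_0N_1+\varrho(\pm B)\eta N$. These two numbers differ by $10\delta N$. Hence some multiple $2\pi k$, independent of $\sigma$, lies strictly between the two end points.

The end point is continuous and non-decreasing in $v$, and we claim that it is strictly increasing. If two values of $v$ gave the same end point, comparison and uniqueness would force the two motions to coincide on $[N_1,N]$. Then $f$ would be independent of $u$ along this motion. All values of $v$ would give the same end point, which has just been excluded.

The equation $x(N)=2\pi k$ thus has a unique solution $v(\sigma)$, and this solution is continuous in $\sigma$. The resulting controls are strongly continuous in $\sigma$. Lemma 3.1 gives $J(\Lambda)\leqslant J_*+C\eta$, where $C$ depends only on $\max|f_0|$.

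*Case* (c). We use a single nearly optimal route for all phases, pausing on it until the phase is suitable.

Choose a continuous function $\chi:\Omega\to[0,1]$ that is supported in $W$, equals one near zero, and is Lipschitz along the orbits $t\mapsto\omega+t$. The last property is obtained by averaging over a short time interval. Since all orbits are dense and $\Omega$ is compact, there is an $\ell$ such that every orbit segment of length $\ell$ contains a point where $\chi=1$.

For $\omega\in\Omega$, define the delay $\tau(t)$ and the internal time $s(t)$ by

$$\dot\tau=1-\chi(\omega+\tau),\qquad\tau(0)=0,\qquad s(t)\doteq t-\tau(t) \tag{6.2}$$

The equation for $\tau$ has an equilibrium in $[0,\ell]$, so $0\leqslant\tau(t)\leqslant\ell$ for all $t\geqslant0$. Moreover $\dot s=\chi(\omega+\tau)\in[0,1]$.

Let $t(s)$ be the first time at which the value $s$ is reached, and put $\zeta_\omega(s)\doteq\omega+\tau(t(s))$. For almost all $s$ we have $\dot s(t(s))>0$, and hence $\zeta_\omega(s)\in W$. Wherever $\dot s(t)>0$,

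$$s(t)+\zeta_\omega(s(t))=\omega+t \tag{6.3}$$

Denote the process $\Gamma[0,\zeta_\omega]$ by $(y,\bar\mu)$.

Let $N$ be a large return time, and let $k\geqslant k_0$ be the greatest integer with $kT\leqslant N-\ell$. On $[0,N]$ put $\bar s(t)\doteq\min(s(t),kT)$ and

$$x_\omega(t)\doteq y(\bar s(t)),\qquad\mu_\omega(t)\doteq\dot{\bar s}(t)\,\bar\mu(\bar s(t))+\big(1-\dot{\bar s}(t)\big)\,\nu(\omega+t,x_\omega(t)) \tag{6.4}$$

By (6.3) and condition (c), this is a process with phase $\omega$. It takes $x_0$ to $x_0$, because $\bar s(N)=kT$. Changing the variable of integration shows that its cost is at most

$$(J_*+4\eta)kT+(\ell+T)\max|f_0| \tag{6.5}$$

We check that $\mu_\omega$ is strongly continuous in $\omega$. If the phases converge, the functions $s(\cdot)$ converge in $C^1$ on bounded intervals. Their inverses converge at all but countably many points, so the functions $\zeta_\omega$ converge almost everywhere. By Lemma 6.1, the controls $\bar\mu$ converge strongly, and the motions $y$ converge uniformly on $[0,kT]$.

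Extend functions $\varphi\in L_1[0,kT]$ by zero, and consider the operators $\varphi\mapsto\dot s\,\varphi(s(\cdot))$ into $L_1[0,N]$. They are isometries. They converge on continuous functions that vanish at $kT$, and hence on all of $L_1[0,kT]$. Taking $\varphi=\langle\bar\mu,g\rangle$ and $\varphi=1$ gives the strong convergence of both terms in (6.4).

Now apply Lemma 3.1 to the phases $\omega\in\Sigma_N$ and let $N\to\infty$ in (6.5). We obtain $J(\Lambda)\leqslant J_*+4\eta$. This completes the proof of Theorem 2.3. ∎

Finally, the loss found in Theorems 2.1 and 2.2 disappears if the class of motions is slightly enlarged. Call a uniformly continuous motion *almost automorphic with module $\Lambda$* if $x(t+t_l)\to x(t)$ for each $t$ whenever the real numbers $t_l$ tend to zero in $\Omega$ (see [19]). Requiring this convergence to be uniform in $t$ gives the Bohr a.p. motions with frequencies in $\Lambda$.

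*Theorem 6.1.* For every regularly controllable system (1.1), every $f_0$ and every $\eta>0$, there is a process whose motion is almost automorphic with module $\Lambda$ and whose upper mean cost is at most $J_*+4\eta$.

*Proof.* Use the loops and the partition from the proof of Lemma 6.1. For $\sigma\in A_i$ and $0\leqslant t<T$, let $x(\sigma+t)$ be the position at time $t$ on the loop $\mathcal L_{\sigma_i}[\sigma]$. The restriction of this function to $R$ is a Lipschitz motion. For $t\geqslant0$ it is the motion of $\Gamma[0,0]$, which gives the bound on the cost.

All the loops begin and end at $x_0$, and no point $kT$ lies on the boundary of a set $A_i$. The function $x$ on $\Omega$ is therefore continuous at every point of $R$, which is the required property. ∎
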